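# Critical Points Compress: Learning Rates and Lower Bounds from Flats, Without Convexity

Claude

*Autonomous unpublished manuscript*

## Abstract

Consistency describes a surrogate loss in the limit of unlimited data. Turning it into a rate usually requires Lipschitz, curvature or calibration constants. We show that a rate follows instead from the flats in the level sets of the elicited property, and that convexity is not needed.

Multiply the weight of each of $m$ training examples by a random factor in $[1,1+1/m]$. For any smooth loss on $\mathbb R^d$, a nondegenerate critical point of the resulting empirical risk can be described, using shared randomness, by $3d$ examples and $O(d\log m+\log N)$ bits. Here $N$ counts critical points on samples of size $3d$. The same holds for estimating equations, and with $N=1$ for arbitrary convex and convex–concave surrogates.

Consequently, all these critical points generalize under any link function. Each is an exact critical point for a distribution within squared Hellinger distance $O((d\log m+\log N)/m)$ of the truth, and both terms are necessary. The same theorem gives a lower bound on prediction dimension that is nearly linear in the number of labels on a problem where the flat bound is at most 2.

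## 1 Introduction

Most learning methods return a solution of $d$ equations, each of which is an average over the data. The equations may say that a convex surrogate is minimized, that a nonconvex risk is stationary, or that two players are in equilibrium. A link function then converts the solution into a prediction for the target problem.

Equations of this kind force a particular geometry. The distributions sharing a given solution contain a *flat*, a set cut out by $d$ linear constraints. Finocchiaro, Frongillo and Waggoner (2021), building on Ramaswamy and Agarwal (2016) and Agarwal and Agarwal (2015), use flats to bound the prediction dimension $d$ of consistent convex surrogates from below. They close by observing that consistency matters because of the rates it should deliver for empirical risk minimization (ERM), and they leave open how those rates relate to property elicitation.

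We show that flats also supply the rates. A flat through the empirical distribution of $m$ examples must reach distributions supported on only $3d$ of them. Our main theorem makes this quantitative. After an arbitrarily small random reweighting, the solutions for the whole sample are dominated, as a measure, by the solutions for subsamples of size $3d$. An estimator ranging over a continuum then behaves like a choice from a finite list.

**Four kinds of estimator.** Besides $d$, the only feature of the estimator that enters our bounds is the number $N$ of regular solutions on $3d$ examples (Table 1).

| Estimator | Equations | $N$ |
|---|---|---|
| Convex surrogate, possibly nonsmooth or constrained | subdifferential | 1 |
| Convex–concave surrogate or monotone game | monotone operator | 1 |
| Identifiable statistic | smooth identification function | 1 |
| Nonconvex smooth loss | gradient | at most $k^d$ if polynomial of degree $k$ |

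*Table 1: Estimators covered by Theorem 1.*

**Literature on rates and compression.** The standard analysis bounds the surrogate regret and converts it to target regret through a calibration function (Bartlett et al., 2006; Steinwart, 2007; Frongillo and Waggoner, 2021). Both steps depend on the scale and shape of the surrogate. For example, Carmon et al. (2023) analyze convex ERM under boundedness and Lipschitz assumptions. Mei et al. (2018) control nonconvex critical points under tail and smoothness assumptions on gradients and Hessians. Goldberg and Jerrum (1995) and Karpinski and Macintyre (1997) avoid such constants by counting solutions, but need the whole predictor, including the link, to be algebraic or Pfaffian. Our links and target losses are merely measurable.

Sample compression is due to Littlestone and Warmuth (1986). Convex programs with sampled *constraints* compress to $d$ examples (Calafiore and Campi, 2005). Averaged objectives are harder: even the sample mean has no exact compression scheme of bounded size (David et al., 2016). We get around this by smoothed analysis (Spielman and Teng, 2004), using a very mild form of the random weights of Newton and Raftery (1994). Relatedly, Blanc (2023) obtains generalization from subsampling noise for outputs with few bits.

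Our proof compares Kac–Rice integrals (Azaïs and Wschebor, 2009). The closest counting result we know is that of Bürgisser et al. (2019), who bound the expected number of zeros of sparse polynomial systems with independent Gaussian coefficients. Here the functions are arbitrary, and all $d$ equations share one positive, nearly constant weight per example.

**Contributions.** We first prove the domination inequality (Theorem 1). It implies exact compression and polynomial growth of the number of critical points (Corollary 1). We then derive generalization and a Hellinger bound for all regular solutions at once (Theorems 2 and 3). For target losses we obtain rates with no calibration function. For finite label sets we obtain online regret bounds and a packing lower bound on prediction dimension (§5). For target statistics we attain the two-point testing rate up to a factor $O(d\log m)$ in sample size when $N=1$ (§6). Appendix B shows that the dependence on $m$, on $N$ and on the size of the perturbation is necessary.

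## 2 Setting

Outcomes lie in a standard Borel space $\mathcal Y$, and all functions are Borel. To cover supervised learning, one can take an outcome to be a feature–label pair and the prediction to be a parameter vector.

Fix a countable, possibly empty, family $\mathcal H$ of real functions on $\mathcal Y$. Let $\mathcal P$ be the set of distributions under which they are all integrable. The squared Hellinger distance is $H^2(p,q)=1-\int\sqrt{dp\,dq}$.

### 2.1 Property elicitation and identification

A *property* $\gamma:\mathcal P\rightrightarrows\mathcal R$ assigns a nonempty set of correct reports to each distribution. Its level sets are $\gamma_r=\{p:r\in\gamma(p)\}$. A loss $\ell$ *elicits* $\gamma$ if $\gamma(p)=\arg\min_r\mathbb E_p\ell(r,Y)$. A *$d$-flat* is a nonempty set $\{q:\mathbb E_qv=0\}$ with $v:\mathcal Y\to\mathbb R^d$.

**Definition 1 (System, root).** A $d$-dimensional *system* $V$ is of one of two kinds.

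- *Smooth:* $V:\Theta\times\mathcal Y\to\mathbb R^d$, where $\Theta\subseteq\mathbb R^d$ is open and each $V(\cdot,y)$ is $C^1$.
- *Monotone:* $V:\mathbb R^d\times\mathcal Y\rightrightarrows\mathbb R^d$ has Borel graph, each $V(\cdot,y)$ is maximal monotone, and the domains of these operators have the same closure. Here $\Theta=\mathbb R^d$.

A point $u$ is a *root* of a distribution $q$ if $\mathbb E_qv=0$ for some $q$-integrable $v$ with $v(y)\in V(u,y)$ almost surely. For smooth systems this means $\mathbb E_qV(u,Y)=0$.

For finitely supported $q$, let $Z(q)$ be the set of *regular* roots. In the smooth case, these are the roots at which $\mathbb E_qD_uV(u,Y)$ is invertible. In the monotone case, the only regular root is the root of least norm, when roots exist.

Thus each selection of $V(u,\cdot)$ cuts out a flat of distributions that have $u$ as a root.

**Definition 2 (Indirect identification).** A system and a link $\psi:\Theta\to\mathcal R$ *indirectly identify* $\gamma$ if $\psi(u)\in\gamma(q)$ whenever $u$ is a root of $q\in\mathcal P$.

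For a convex surrogate $L:\mathbb R^d\times\mathcal Y\to\mathbb R$, take $V=\partial_uL$ and $\mathcal H=\{L(u,\cdot):u\in\mathbb Q^d\}$. By convexity, every $L(u,\cdot)$ is then integrable under every $q\in\mathcal P$. Roots of $q$ minimize $\mathbb E_qL(\cdot,Y)$, and the converse holds when $q$ has finite support.

The pair $(L,\psi)$ *indirectly elicits* $\gamma$ if all minimizers link to correct reports, which implies Definition 2. Every consistent surrogate that attains its minima has this property (Finocchiaro et al., 2021, §3).

### 2.2 Perturbed ERM and the root count

Let $m\ge3d$ and $0<\tau\le1$. A *$\tau$-reweighting* of a sample $y_1,\dots,y_m$ is a distribution
$$\tilde p=\frac{\sum_iW_i\delta_{y_i}}{\sum_iW_i},\qquad W_i\in[1,1+\tau].$$
Unless stated otherwise, the $W_i$ are independent and uniform on this interval. *Perturbed ERM* returns an element of $Z(\tilde p)$.

**Definition 3 (Root measure, root count).** For $y\in\mathcal Y^{3d}$, let
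$$\nu_y(A)=\mathbb E\,\Big|Z\Big(\sum_i\lambda_i\delta_{y_i}\Big)\cap A\Big|,$$
where $\lambda$ is uniform on the probability simplex. The *root count* $N\in[1,\infty]$ is the least bound on $|Z(q)|$ valid for all $q$ supported on at most $3d$ outcomes.

The root count does not depend on $m$. Measurability is addressed in Appendix A.

## 3 Flats imply compression

**Theorem 1.** For every system, every sample $y_1,\dots,y_m$ and every Borel set $A\subseteq\Theta$,
$$\mathbb E\,|Z(\tilde p)\cap A|\;\le\;K\sum_{T\subseteq[m],\,|T|=3d}\nu_{y_T}(A),\qquad K:=(20m)^{4d}\,\tau^{-d}.$$

The density of roots at $u$ is an integral of a Jacobian determinant over the flat of weights for which $u$ is a root. That determinant is a polynomial of degree at most $d$ in the weights. We will find a patch of the flat that uses only $3d$ examples and on which the polynomial remains large.

For an index set $S$, write $\Delta_S=\{s\ge0:\operatorname{supp}s\subseteq S,\ \|s\|_1\le1\}$. Its $|S|$-dimensional volume is $1/|S|!$. We write $\operatorname{avg}$ for an average with respect to volume.

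**Lemma 1.** Let $P$ be a polynomial of degree at most $d$ on $\mathbb R^I$, where $|I|\ge2d$. Let $s^*\in\mathbb R^I$, and let $S_0\subseteq I$ have $|S_0|\le d$. There is a set $S\supseteq S_0$ with $|S|=2d$ such that
$$|P(s^*)|\le\big(512e^2(1+\|s^*\|_1)\big)^d\operatorname*{avg}_{\Delta_S}|P|.$$

*Proof.* Let $\mathcal G_I$ be the set of points of $\Delta_I$ whose coordinates are multiples of $1/d$. Given $s$, set $t_i=s_i$ for $i\in I$ and $t_0=1-\sum_is_i$. Lagrange interpolation on $\mathcal G_I$ gives
$$P(s)=\sum_{\alpha}P(\alpha_I/d)\prod_{i\in I\cup\{0\}}\binom{dt_i}{\alpha_i},$$
where $\alpha$ ranges over nonnegative integer vectors indexed by $I\cup\{0\}$ with sum $d$. Indeed, each product equals 1 at its own grid point and 0 at the others. The number of products is the dimension of the space of polynomials of degree at most $d$.

We have $|\binom xa|\le\binom{|x|+a-1}{a}$. Comparing coefficients in $\prod_i(1-z)^{-d|t_i|}$ shows that the absolute values of the products sum to at most
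$$\binom{d\|t\|_1+d-1}{d}\le\big(e(\|t\|_1+1)\big)^d.$$
Since $\|t\|_1\le1+2\|s\|_1$, we obtain
$$|P(s)|\le\big(2e(1+\|s\|_1)\big)^d\max_{\mathcal G_I}|P|.\tag{1}$$

Let $x\in\mathcal G_I$ attain this maximum. It has at most $d$ nonzero coordinates, so we can choose $S\supseteq S_0\cup\operatorname{supp}x$ with $|S|=2d$.

For $a\in\frac12\Delta_S$, apply (1) on $\mathbb R^S$ to the polynomial $P(a+\cdot/2)$ at the point $2(x-a)$, whose $\ell_1$ norm is at most 3. This gives
$$|P(x)|\le(8e)^d\sum_{b\in\mathcal G_S}|P(a+b/2)|.$$
Now average over $a$. Each set $\frac12\Delta_S+b/2$ lies in $\Delta_S$ and has a $4^{-d}$ fraction of its volume. Also $|\mathcal G_S|=\binom{3d}d\le8^d$. Hence $|P(x)|\le(256e)^d\operatorname{avg}_{\Delta_S}|P|$. Combining this with (1) at $s^*$ proves the lemma. ∎

Next, let $G$ be a $d\times m$ matrix of rank $d$. Choose a set $B$ of $d$ columns maximizing $|\det G_B|$, as in the barycentric spanners of Awerbuch and Kleinberg (2008). By Cramer's rule, every entry of $G_B^{-1}G$ lies in $[-1,1]$. Parameterize $\ker G$ by the coordinates $z\in\mathbb R^{B^c}$:
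$$\iota(z)_{B^c}=z,\qquad\iota(z)_B=-G_B^{-1}G_{B^c}z.$$

**Lemma 2.** Let $w^*\in\ker G\cap[1,2]^m$, let $J$ be a polynomial of degree at most $d$ on $\mathbb R^m$, and put $\Lambda=(2048e^2m)^d$. There are a set $T\supseteq B$ with $|T|=3d$ and a simplex $D\subseteq\mathbb R^{T\setminus B}$ of volume $1/(2d)!$ such that
$$\iota(D)\subseteq3m\Delta_T\qquad\text{and}\qquad\operatorname*{avg}_D|J\circ\iota|\ge|J(w^*)|/\Lambda.$$

*Proof.* Let $z^*=w^*_{B^c}$. Minimize $\|z\|_1$ subject to $z\ge0$ and $G_{B^c}z=G_{B^c}z^*$. This linear program has an optimal solution $z^0$ with at most $d$ nonzero coordinates. It satisfies $\iota(z^0)_B=w^*_B$ and $\|z^0\|_1\le\|z^*\|_1\le2(m-d)$.

Apply Lemma 1 to $P(s)=J(\iota(z^0+s))$, with $s^*=z^*-z^0$ and $S_0=\operatorname{supp}z^0$. Take $T=B\cup S$ and $D=z^0+\Delta_S$. The bound on the average follows from $1+\|s^*\|_1\le4m$.

For $s\in\Delta_S$, each $B$-coordinate of $\iota(z^0+s)$ is within 1 of the corresponding coordinate of $w^*$, so it is nonnegative. Moreover $\|\iota(z^0+s)\|_1\le2m+d+1\le3m$. ∎

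*Proof of Theorem 1.* We treat smooth systems here and obtain monotone systems as limits in Appendix A.

Let $G(u)$ have columns $V(u,y_i)$, and put $J(u,w)=\det D_u(G(u)w)$. Fix $\kappa>0$ and a continuous function $f\ge0$ with compact support in $\Theta$. Define
$$n_\kappa(w)=\sum_{u:\,G(u)w=0}f(u)\Big(1-\frac{\kappa}{|J(u,w)|}\Big)_+,$$
where singular roots contribute zero. Let $W^T$ be uniform on $3m\Delta_T$. We will prove
$$\mathbb E\,n_\kappa(W)\le K\sum_{|T|=3d}\mathbb E\,n_{\kappa/\Lambda}(W^T).\tag{2}$$

*Why (2) suffices.* Let $w$ range over a bounded set. At points $u\in\operatorname{supp}f$ with $|J(u,w)|\ge\kappa$, the inverse Jacobian is uniformly bounded. The Jacobian is also uniformly continuous near $\operatorname{supp}f$. Hence $G(\cdot)w$ is injective on a ball of fixed radius about each such point. The contributing roots are therefore uniformly separated, and $n_\kappa$ is bounded.

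Both sides of (2) are thus integrals of $f$ against Radon measures, so the inequality extends to $f=\mathbf 1_A$. Its right side is then at most $K\sum_T\nu_{y_T}(A)$, because $W^T/\|W^T\|_1$ is uniform on the probability simplex. Its left side increases to $\mathbb E|Z(\tilde p)\cap A|$ as $\kappa\downarrow0$.

*Proof of (2) when $G(u)$ has rank $d$ everywhere.* Partition $\Theta$ into Borel sets $\Theta_B$ according to the set $B$ maximizing $|\det G_B(u)|$, breaking ties in a fixed order. Write $\iota_u$ for the associated parameterization of $\ker G(u)$.

Fix $B$ and $z=w_{B^c}$. On the open set where $G_B(u)$ is invertible, $u$ is a root exactly when $w_B=\Phi_z(u)$, where
$$\Phi_z(u)=-G_B(u)^{-1}G_{B^c}(u)z.$$
Differentiating the identity $G_B\Phi_z+G_{B^c}z=0$ gives
$$|\det D\Phi_z(u)|=\frac{|J(u,\iota_uz)|}{|\det G_B(u)|}.$$
By the area formula, every Borel $F\ge0$ satisfies
$$\int\sum_{u\in\Theta_B:\,G(u)w=0}F(u,w)\,dw_B=\int_{\Theta_B}F(u,\iota_uz)\frac{|J(u,\iota_uz)|}{|\det G_B(u)|}\,du.\tag{3}$$

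Let $J^*(u)$ be the maximum of $|J(u,\cdot)|$ over $\ker G(u)\cap[1,2]^m$, or zero if this set is empty. This function is upper semicontinuous. Put
$$I_B=\int_{\Theta_B}\frac{f(u)\,(J^*(u)-\kappa)_+}{|\det G_B(u)|}\,du.$$
Given $W_{B^c}$, the vector $W_B$ has density $\tau^{-d}$ on its cube. By (3), roots in $\Theta_B$ contribute at most $\tau^{-d}I_B$ to $\mathbb En_\kappa(W)$.

For $T\supseteq B$, formula (3) shows that roots in $\Theta_B$ contribute to $\mathbb En_{\kappa/\Lambda}(W^T)$ the amount
$$\frac{(3d)!}{(3m)^{3d}}\int_{\Theta_B}\frac{f(u)}{|\det G_B(u)|}\int_{\mathbb R^{T\setminus B}}\mathbf 1\{\iota_uz\in3m\Delta_T\}\,\big(|J(u,\iota_uz)|-\kappa/\Lambda\big)_+\,dz\,du.$$
For each $u$, Lemma 2 and Jensen's inequality provide a $T$ whose inner integral is at least $(J^*(u)-\kappa)_+/(\Lambda\,(2d)!)$. Summed over $T$, the contributions are therefore at least
$$\frac{(3d)!}{(2d)!\,(3m)^{3d}\Lambda}\,I_B\;\ge\;(20m)^{-4d}I_B.$$
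Here we used $(3d)!/(2d)!\ge3^d$ and $9\cdot2048e^2<20^4$. Summing over $B$ proves (2).

*Proof of (2) in general.* Replace $G$ by $G+\Xi$ for a constant matrix $\Xi$. This leaves $J$ unchanged.

If $G(u)+\Xi$ has rank below $d$, then one of its rows is a combination of the others. In that case $\Xi$ is a $C^1$ function of $u$, of the other rows, and of the coefficients. These amount to $d+(d-1)m+(d-1)<dm$ parameters, so such matrices $\Xi$ form a null set. Hence (2) holds along some sequence $\Xi\to0$.

For fixed $w$, the summand defining $n_\kappa$ is continuous in $u$. It is compactly supported in the set where $G(\cdot)w$ is a local diffeomorphism. By the inverse function theorem, its sum over the preimages of $-\Xi w$ converges to its sum over the preimages of $0$. The separation bound above is uniform in $\Xi$, so dominated convergence gives (2). ∎

Taking $A=\Theta$ gives an analogue of the Sauer–Shelah lemma for critical points. Keeping $A$ arbitrary gives compression, by rejection sampling with shared randomness (cf. Harsha et al., 2010).

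**Corollary 1.** Suppose $N<\infty$, and let $M_0=K\binom m{3d}N$.

1. For every sample, $\mathbb E|Z(\tilde p)|\le M_0$.
2. Let $U$ be a choice of regular root of $\tilde p$, defined almost surely. An encoder can send $3d$ examples and an integer $j$, with $\mathbb E\log j\le\log M_0$, from which a decoder produces a vector with exactly the law of $U$. The two share only $V$, $m$ and randomness independent of the sample.

*Proof.* Part 1 is immediate. For part 2, the shared randomness is a sequence of independent triples $(T_j,\lambda_j,k_j)$. Their entries are independent and uniform on the $3d$-subsets of $[m]$, the probability simplex, and $[N]$, respectively.

Proposal $j$ is the $k_j$-th regular root, in lexicographic order, of the $\lambda_j$-mixture of $y_{T_j}$. It is rejected if there is no such root. By Theorem 1, the law of $U$ has a density $\rho\le M_0$ with respect to the proposal law.

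The encoder accepts a proposal $u$ with probability $\rho(u)/M_0$. It sends the first accepted index $j$ together with $y_{T_j}$. The accepted proposal has the law of $U$, and $\mathbb Ej=M_0$. ∎

**Example: Gaussian mixtures.** A mixture of $k$ Gaussians in $\mathbb R^d$ has at most $2^{d+\binom k2}(5+3d)^k$ nondegenerate critical points (Améndola et al., 2020). Corollary 1 needs this bound only for $k\le3d$. After a $\tau$-perturbation of its weights, any mixture of $m$ Gaussians therefore has at most $2^{O(d^2)}m^{7d}\tau^{-d}$ such points in expectation. This is polynomial in $m$.

## 4 Rates from prediction dimension

Now let $Y_1,\dots,Y_m$ be drawn independently from $p$, and independently of the weights. For the statistical results, assume $N<\infty$ and $\tau\le1/m$. Fix $\delta\in(0,1)$ and put
$$\varepsilon=\frac{7d\log(11m)+d\log(1/\tau)+\log(N/\delta)}m.$$

Our first result is the exponential inequality behind union bounds for finite hypothesis classes.

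**Theorem 2.** Suppose $g:\Theta\times\mathcal Y\to(-\infty,1]$ satisfies $\mathbb E_pe^{g(u,Y)}\le1$ for every $u$. Then
$$\mathbb E\sum_{u\in Z(\tilde p)}\exp\Big(\sum_{i=1}^mg(u,Y_i)\Big)\le\frac\delta{2e}\,e^{m\varepsilon}.$$
In particular, with probability at least $1-\delta$, every $u\in Z(\tilde p)$ satisfies $\frac1m\sum_ig(u,Y_i)\le\varepsilon$.

*Proof.* Condition on the sample and apply Theorem 1. The left side is at most
$$K\sum_T\mathbb E\int e^{3d}\prod_{i\notin T}e^{g(u,Y_i)}\,\nu_{Y_T}(du).$$
The examples outside $T$ are independent of $\nu_{Y_T}$, so this is at most $Km^{3d}e^{3d}N$. The bound follows from $2e^4\,20^4<11^7$. The last claim is Markov's inequality. ∎

The proof uses only $\mathbb E\nu_{Y_T}(\Theta)\le N$. An average root count under $p$ therefore suffices, here and in the statistical consequences below.

Elicitation concerns exact solutions. The next theorem makes it usable with finite samples by moving the estimation error into the distribution. The conditional mean in its proof is borrowed from Csiszár's (1984) treatment of Sanov's theorem.

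**Theorem 3.** With probability at least $1-\delta$, every $u\in Z(\tilde p)$ is a root of some $q\in\mathcal P$ with $H^2(p,q)\le\varepsilon$.

*Proof.* Define a measure $\mathbb M$ on triples consisting of a sample, weights and a root by
$$\mathbb M[F]=\mathbb E\sum_{u\in Z(\tilde p)}F(Y,W,u).$$
It is finite, by Theorem 2 with $g=0$.

For each triple, select $v_i\in V(u,Y_i)$ with $\sum_iW_iv_i=0$. Consider the variables $\max_i\|v_i\|$ and $\max_i|h(Y_i)|$ for $h\in\mathcal H$. They are finite and countably many. After discarding triples of total mass at most $\delta/2$, we may therefore assume that each is bounded. Call the remaining measure $\mathbb M'$.

Let $q_u$ be the conditional mean of $\tilde p$ given $u$ under $\mathbb M'$. For almost every $u$, each $h\in\mathcal H$ is bounded $q_u$-almost surely, so $q_u\in\mathcal P$.

To see that $u$ is a root of $q_u$, draw an index $I$ with probabilities proportional to $W$. Given $u$, the outcome $Y_I$ has law $q_u$, and $v_I$ is bounded with mean zero. The set $V(u,y)$ is closed and convex, so it contains the conditional mean of $v_I$ given $u$ and $Y_I=y$. This conditional mean is the selection required by Definition 1.

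Next take a jointly Borel version of
$$s_u=\frac{d(q_u-p)}{d(q_u+p)}\in[-1,1],$$
and write $\mu=(p+q_u)/2$. Then $dp=(1-s_u)\,d\mu$ and $dq_u=(1+s_u)\,d\mu$, and $\int s_u\,d\mu=0$. Since $(1-s)e^s\le1$, we have $\mathbb E_pe^{s_u}\le1$. Moreover,
$$H^2(p,q_u)=\int\Big(1-\sqrt{1-s_u^2}\Big)d\mu\le\int s_u^2\,d\mu=\mathbb E_{q_u}s_u.$$

Each normalized weight satisfies $|mW_i/\sum_jW_j-1|\le\tau\le1/m$. Hence $m\mathbb E_{\tilde p}s_u\le\sum_is_u(Y_i)+1$. Conditional Jensen and Theorem 2 now give
$$\mathbb M'\big[e^{mH^2(p,q_u)}\big]\le\mathbb M'\big[e^{m\mathbb E_{\tilde p}s_u}\big]\le\frac\delta2\,e^{m\varepsilon}.$$
So the triples with $H^2(p,q_u)>\varepsilon$ have $\mathbb M'$-mass at most $\delta/2$. Including the discarded triples, the expected number of exceptional roots is at most $\delta$. ∎

## 5 Discrete-valued predictions

We begin with target losses. Corollaries 2 and 3 do not depend on the number of reports or labels, and they also apply to bounded losses with continuous reports.

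**Corollary 2.** Let $\ell:\mathcal R\times\mathcal Y\to[0,1]$ elicit $\gamma$, and let $(V,\psi)$ indirectly identify $\gamma$. Fix $p\in\mathcal P$ and $r^*\in\gamma(p)$, and put $g_u=\ell(\psi(u),\cdot)-\ell(r^*,\cdot)$. With probability at least $1-\delta$, every $u\in Z(\tilde p)$ has target regret
$$\mathbb E_pg_u\le\sqrt{8\varepsilon\,\mathbb E_pg_u^2}+2\varepsilon.$$
If also $\mathbb E_pg_u^2\le\beta(\mathbb E_pg_u)^\theta$ with $\theta\in[0,1]$, the regret is at most $\max\{4\varepsilon,(32\beta\varepsilon)^{1/(2-\theta)}\}$.

*Proof.* Take $q$ from Theorem 3. Then $\psi(u)\in\gamma(q)$, so $\mathbb E_qg_u\le0$. Let $a^2$ and $b^2$ be densities of $p$ and $q$. Then
$$\mathbb E_pg_u\le\int g_u(a^2-b^2)=2\int g_u\,a(a-b)-\int g_u(a-b)^2.$$
The first claim follows from Cauchy–Schwarz and $\int(a-b)^2\le2\varepsilon$. For the second, bound the sum by twice its larger term and solve for $\mathbb E_pg_u$. ∎

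With $\tau=1/m$, every consistent convex surrogate thus achieves target regret $O(\sqrt{(d\log m+\log(1/\delta))/m})$, however poor its calibration function. Fast rates under low noise follow without tuning.

Critical points of a nonconvex model need not be optimal, but their training error can be trusted.

**Corollary 3.** Let $c:\Theta\times\mathcal Y\to[0,1]$, and write $R(u)=\mathbb E_pc(u,Y)$. With probability at least $1-\delta$, every $u\in Z(\tilde p)$ satisfies
$$R(u)\le\frac1m\sum_ic(u,Y_i)+\sqrt{2R(u)\varepsilon}.$$

*Proof.* The claim is trivial where $R(u)<2\varepsilon$, and there we set $g=0$. Elsewhere put $\lambda=\sqrt{2\varepsilon/R}\le1$ and $g=\lambda(R-c)-\lambda^2R/2$. Then $g\le1$. The inequality $e^{-\lambda c}\le1-\lambda c+\lambda^2c/2$ gives $\mathbb E_pe^g\le1$. Apply Theorem 2 and rearrange. ∎

For instance, $c$ may be any bounded target loss applied after an arbitrary decoder.

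When the label set is finite, we can sum Theorem 1 over all possible subsamples. This removes the data from its right side and gives conclusions with no distributional assumption.

**Corollary 4.** Let $\mathcal Y$ be finite, and let $(V,\psi)$ indirectly identify $\gamma$. Suppose $N<\infty$ and every distribution has a regular root. For $m\ge3d$ and $\tau\in(0,1]$, put $M=K(m|\mathcal Y|)^{3d}N$.

1. *(Packing bound.)* Suppose there are $k$ samples in $\mathcal Y^m$ such that no report is correct for $\tau$-reweightings of two different samples. Then $k\le M$.
2. *(Online learning.)* If a $[0,1]$-valued loss $\ell$ elicits $\gamma$, there is a learner whose expected regret on every sequence of $m$ labels is at most $m\tau+\sqrt{(m/2)\log M}$.

*Proof.* Normalize $\sum_{y'\in\mathcal Y^{3d}}\nu_{y'}$, which has mass at most $|\mathcal Y|^{3d}N$, to a probability measure $\pi$. For a sample $y$, let $A(y)$ be the set of roots of its $\tau$-reweightings. This set is $\sigma$-compact, being the projection of a relatively closed set. Theorem 1 gives
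$$1\le K\sum_T\nu_{y_T}(A(y))\le M\,\pi(A(y)).$$
In part 1, the $k$ sets $A(y)$ are disjoint, so $k\le M$.

In part 2, each $u\in A(y)$ links to a report that is optimal for some weights in $[1,1+\tau]$. Its total loss is therefore within $m\tau$ of the best in hindsight. Run exponential weights on $\Theta$ with prior $\pi$ and rate $\eta$. The expected total loss is at most
$$-\frac1\eta\log\int e^{-\eta\sum_i\ell(\psi(u),y_i)}\,\pi(du)+\frac{\eta m}8$$
(Cesa-Bianchi and Lugosi, 2006, proof of Theorem 2.2). Restrict the integral to $A(y)$ and take $\eta=\sqrt{8\log M/m}$. ∎

**Example: Label or flag.** Let $\mathcal Y=[n]\times\{0,1\}$, representing $n$ items with binary labels. The learner must either label all items accurately or flag an ambiguous one:

- A labeling $r\in\{0,1\}^n$ is correct if $p\{(j,b):b\ne r_j\}<1/(2n)$.
- An item $j$ is correct if both $p(j,0)$ and $p(j,1)$ exceed $1/(4n^2)$.

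If no item is correct, the majority labeling has error at most $1/(4n)$. So these rules define a property $\gamma$.

The correctness of each report depends on at most two expectations. Every level set is therefore a union of 2-flats. The method of Finocchiaro et al. (2021, §4) rules out dimension $d$ by finding a point of a level set that lies in no $d$-flat inside it. It cannot give a lower bound above 2 here.

For each labeling $r$, consider the sample $((j,r_j))_{j\le n}$ with $\tau=1$. Every reweighting gives each of its examples mass greater than $1/(2n)$, so $r$ is the only correct report. Corollary 4 yields
$$2^n\le(20n)^{4d}(2n^2)^{3d}N\le(5n)^{10d}N.$$
When $n<3d$, the inequality between the outer terms holds trivially.

Hence a convex or convex–concave surrogate that always has a solution and indirectly identifies $\gamma$ needs
$$d\ge\frac{n}{10\log_2(5n)}.$$
A smooth nonconvex surrogate with $d=o(n/\log n)$ needs $N\ge2^{(1-o(1))n}$.

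Both ends of this tradeoff are nearly attained. Eliciting $p$ itself uses $d=2n-1$ and $N=1$. Alternatively, give each report its own open box in the plane, a translate of a box describing the values of its two expectations that make it correct. Using squared loss for the translated expectations on each box gives $d=2$ and $N\le2^n+n$.

## 6 Continuous-valued predictions

Let $\gamma$ be single-valued, taking values in a metric space $(\mathcal R,\rho)$. Following Donoho and Liu (1991), we measure the difficulty of estimation at $p\in\mathcal P$ by the modulus
$$\omega_p(t)=\sup\{\rho(\gamma(p),\gamma(q)):q\in\mathcal P,\ H^2(p,q)\le t\}.$$

**Corollary 5.** If $(V,\psi)$ indirectly identifies $\gamma$, then with probability at least $1-\delta$, every $u\in Z(\tilde p)$ satisfies $\rho(\psi(u),\gamma(p))\le\omega_p(\varepsilon)$.

*Proof.* We have $\psi(u)=\gamma(q)$ for the distribution $q$ of Theorem 3. ∎

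Le Cam's two-point argument shows that this is nearly optimal at each $p$. Let $\delta<1/4$, and suppose $t=\log(1/(4\delta))/(4m)$ is at most $1/2$. If $H^2(p,q)\le t$, the two error probabilities of any test between $p^m$ and $q^m$ sum to at least $\frac12(1-t)^{2m}>2\delta$. So under $p$ or under $q$, any estimator errs by at least $\frac12\rho(\gamma(p),\gamma(q))$ with probability greater than $\delta$. For $N=1$, $\tau=1/m$ and $\delta\le1/8$, the ratio $\varepsilon/t$ is $O(d\log m)$.

**Example: Two-step statistics.** For any $g$ that is $C^1$ in its first argument, the statistic $\mathbb E_pg(\mathbb E_pY,Y)$ is identified by
$$V(u,y)=(u_1-y,\ u_2-g(u_1,y)).$$
Here $d=2$ and $N=1$, however complicated the class $\{g(u_1,\cdot)\}$ may be. This includes every central moment, although the dimension needed to elicit central moments through identifiable properties is unbounded (Jia, 2026). Thus a small identification complexity (Frongillo and Kash, 2021), witnessed by a smooth system with regular roots, already gives rates.

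**Example: Zero-sum games.** Let $L(a,b,y)\in[0,1]$ be continuous and convex–concave on a product of compact convex sets of total dimension $d$. Its saddle subdifferential, including the constraints, is maximal monotone (Rockafellar, 1970), and its roots are saddle points.

By Theorem 3, with probability at least $1-\delta$ the perturbed empirical equilibrium of least norm is an exact equilibrium for a distribution within total variation $\sqrt{2\varepsilon}$ of $p$. Its population duality gap is then at most $\sqrt{8\varepsilon}$. No Lipschitz constant or curvature is required.

## 7 Conclusions and future work

The flats that obstruct low prediction dimension also make low-dimensional estimators compressible. This connects elicitation to ERM rates, extends those rates to nonconvex and equilibrium problems, and yields lower bounds that the existence of flats alone does not reveal.

Several limitations suggest further work. Our results concern exact regular roots, and an approximate solver could encode additional information in its error. They are informative only when $m$ exceeds $d\log m$, so overparameterized models call for an effective notion of dimension. For a restricted hypothesis class, we bound the generalization gap but not the approximation error. Finally, we do not know whether one can count only local minima, or whether the factor $\log m$ can be removed for every system with unique roots.

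## References

- A. Agarwal and S. Agarwal. On consistent surrogate risk minimization and property elicitation. *COLT*, 2015.
- C. Améndola, A. Engström and C. Haase. Maximum number of modes of Gaussian mixtures. *Information and Inference*, 2020.
- B. Awerbuch and R. Kleinberg. Online linear optimization and adaptive routing. *JCSS*, 2008.
- J.-M. Azaïs and M. Wschebor. *Level Sets and Extrema of Random Processes and Fields*. Wiley, 2009.
- P. Bartlett, M. Jordan and J. McAuliffe. Convexity, classification, and risk bounds. *JASA*, 2006.
- G. Blanc. Subsampling suffices for adaptive data analysis. arXiv:2302.08661, 2023.
- P. Bürgisser, A. Ergür and J. Tonelli-Cueto. On the number of real zeros of random fewnomials. *SIAM J. Appl. Algebra Geom.*, 2019.
- T. Burla and R. Livni. All ERMs can fail in stochastic convex optimization: lower bounds in linear dimension. arXiv:2602.08350, 2026.
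- G. Calafiore and M. Campi. Uncertain convex programs: randomized solutions and confidence levels. *Math. Programming*, 2005.
- D. Carmon, R. Livni and A. Yehudayoff. The sample complexity of ERMs in stochastic convex optimization. arXiv:2311.05398, 2023.
- N. Cesa-Bianchi and G. Lugosi. *Prediction, Learning, and Games*. Cambridge, 2006.
- I. Csiszár. Sanov property, generalized I-projection and a conditional limit theorem. *Ann. Probab.*, 1984.
- O. David, S. Moran and A. Yehudayoff. Supervised learning through the lens of compression. *NeurIPS*, 2016.
- D. Donoho and R. Liu. Geometrizing rates of convergence, II. *Ann. Statist.*, 1991.
- J. Finocchiaro, R. Frongillo and B. Waggoner. Unifying lower bounds on prediction dimension of consistent convex surrogates. arXiv:2102.08218, 2021.
- R. Frongillo and I. Kash. Elicitation complexity of statistical properties. *Biometrika*, 2021.
- R. Frongillo and B. Waggoner. Surrogate regret bounds for polyhedral losses. *NeurIPS*, 2021.
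- P. Goldberg and M. Jerrum. Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning*, 1995.
- P. Harsha, R. Jain, D. McAllester and J. Radhakrishnan. The communication complexity of correlation. *IEEE Trans. Inf. Theory*, 2010.
- M. Karpinski and A. Macintyre. Polynomial bounds for VC dimension of sigmoidal and general Pfaffian neural networks. *JCSS*, 1997.
- A. Kechris. *Classical Descriptive Set Theory*. Springer, 1995.
- N. Littlestone and M. Warmuth. Relating data compression and learnability. Manuscript, 1986.
- S. Mei, Y. Bai and A. Montanari. The landscape of empirical risk for nonconvex losses. *Ann. Statist.*, 2018.
- M. Newton and A. Raftery. Approximate Bayesian inference with the weighted likelihood bootstrap. *JRSS B*, 1994.
- H. Ramaswamy and S. Agarwal. Convex calibration dimension for multiclass loss matrices. *JMLR*, 2016.
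- R. T. Rockafellar. Monotone operators associated with saddle-functions and minimax problems. *Proc. Sympos. Pure Math.*, 1970.
- R. T. Rockafellar and R. Wets. *Variational Analysis*. Springer, 1998.
- D. Spielman and S.-H. Teng. Smoothed analysis of algorithms. *JACM*, 2004.
- I. Steinwart. How to compare different loss functions and their risks. *Constructive Approximation*, 2007.

## A Proof of Theorem 1 for monotone systems

We use the following facts about maximal monotone operators on $\mathbb R^d$ (Rockafellar and Wets, 1998, Chapter 12).

- Their graphs are closed. Their values and zero sets are closed and convex.
- The closure of the domain is convex, and its relative interior lies in the domain.
- A finite sum is maximal monotone if the relative interiors of the domains meet.
- For $\eta>0$, the operator $A+\eta I$ has exactly one zero.
- The Yosida approximation $A^\lambda=(I-(I+\lambda A)^{-1})/\lambda$ is monotone and $1/\lambda$-Lipschitz. It satisfies $A^\lambda(u)\in A(u-\lambda A^\lambda(u))$.

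Write $A_i=V(\cdot,y_i)$, and let $w$ be a probability vector. All sums below are over its support. Define three points:

- $u_\eta(w)$ is the zero of $\sum_iw_iA_i+\eta I$.
- $u_{\eta,\lambda}(w)$ is the zero after replacing each $A_i$ by $A_i^\lambda$.
- $u_{\eta,\lambda,\sigma}(w)$ is the zero after also convolving each $A_i^\lambda$ with a smooth probability density $\varphi_\sigma$ supported in the ball of radius $\sigma$.

The operators $A_i^\lambda*\varphi_\sigma+\eta I$ are smooth and strongly monotone. Each mixture of them has exactly one root, and that root is regular. Let $\bar W$ and $\bar W^T$ denote the normalized weight vectors. For continuous, compactly supported $f\ge0$, the smooth case gives
$$\mathbb Ef(u_{\eta,\lambda,\sigma}(\bar W))\le K\sum_T\mathbb Ef(u_{\eta,\lambda,\sigma}(\bar W^T)).\tag{4}$$
We take three limits, each pointwise in $w$.

First, strong monotonicity gives $\|u_{\eta,\lambda,\sigma}-u_{\eta,\lambda}\|\le\sigma/(\lambda\eta)$, which vanishes as $\sigma\to0$.

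Second, choose $a_i\in A_i(u_\eta)$ with $\sum_iw_ia_i=-\eta u_\eta$, and let $b_i=A_i^\lambda(u_{\eta,\lambda})$. By monotonicity,
$$0\le\sum_iw_i\langle b_i-a_i,\ u_{\eta,\lambda}-\lambda b_i-u_\eta\rangle\le-\eta\|u_{\eta,\lambda}-u_\eta\|^2+\frac\lambda4\sum_iw_i\|a_i\|^2.$$
So $u_{\eta,\lambda}\to u_\eta$ as $\lambda\to0$.

Third, every finite cluster point of $u_\eta$ as $\eta\to0$ is a zero of $\sum_iw_iA_i$, because the graph of this operator is closed. If $u^0$ is any zero, monotonicity gives $\langle u_\eta,u_\eta-u^0\rangle\le0$, so $\|u_\eta\|\le\|u^0\|$. Thus $u_\eta$ converges to the zero of least norm when zeros exist, and leaves every compact set otherwise.

Dominated convergence in (4) now gives
$$\mathbb E\sum_{u\in Z(\tilde p)}f(u)\le K\sum_T\int f\,d\nu_{y_T}.$$
Both sides are integrals against finite measures, so the inequality extends to Borel sets. ∎

**Measurability.** We use standard results from Kechris (1995). The map $u_\eta$ has an analytic graph as a function of the outcomes and weights, so it is Borel. The least-norm root is its limit and is also Borel. For either kind of system, the relation "$u$ is a regular root" is therefore Borel with countable sections. Sums over regular roots are then Borel by the Lusin–Novikov theorem. The vectors $v_i$ in Theorem 3 can be chosen Borel outside an $\mathbb M$-null set by the Jankov–von Neumann theorem.

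## B Omitted examples

We show that each of the terms $d\log m$, $\log N$ and $\log(1/\tau)$ is needed in Theorem 3. In all three examples, $\mathcal Y$ is finite and $p$ is uniform. We use the fact that if $q$ is supported on $S$, then $H^2(p,q)\ge1-\sqrt{p(S)}$.

**The term $d\log m$.** Let $\mathcal Y=[d]\times\mathbb Z_n$ and $\Theta=\big(\bigcup_{j=1}^n(j-\frac12,j+\frac12)\big)^d$. When $|u_a-j|<\frac12$, define the $a$-th coordinate of the system by
$$V_a(u,y)=(u_a-j)\,\mathbf 1\{y=(a,j)\}+\mathbf 1\{y=(a,j+1)\}.$$
The box centered at $(j_1,\dots,j_d)$ contains at most one regular root, and contains one only if every $(a,j_a)$ has positive mass. By the AM–GM inequality, $N\le3^d$.

Fix $d$, let $m\to\infty$, and take $n=\lceil2m/(d\log m)\rceil$. Each label is absent from the sample with probability $m^{-1/2+o(1)}$, and these events are negatively correlated. By Chebyshev's inequality, with probability tending to 1 every row $\{a\}\times\mathbb Z_n$ has an absent label. With probability tending to 1, every row also has an observed label.

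We can then choose $j_a$ with $(a,j_a)$ observed and $(a,j_a+1)$ absent. The point $u=(j_1,\dots,j_d)$ is a regular root of $\tilde p$. Any $q$ with root $u$ vanishes on a set of $p$-mass $1/n$. Hence
$$H^2(p,q)\ge\frac1{2n}=\Big(\frac14-o(1)\Big)\frac{d\log m}m.$$

**The term $\log N$.** Let $\mathcal Y=[4m]$ and $d=1$. For each $S\subseteq\mathcal Y$, take an interval $(c_S-2,c_S+2)$, with all intervals disjoint. On it, set $V(u,y)=u-c_S-\mathbf 1\{y\notin S\}$. Then $N=2^{4m}$.

If $S$ is the set of observed labels, then $c_S$ is a regular root of $\tilde p$. Every $q$ with this root is supported on $S$, so $H^2(p,q)\ge1/2$. Constant error is thus possible with $\log N=O(m)$.

**The term $\log(1/\tau)$.** We encode the sample in the solution, an idea also used in lower bounds for convex ERM (Burla and Livni, 2026).

Let $\mathcal Y=[4m]$, and let $\mathcal E$ be the set of empirical distributions of $m$ labels. Then $|\mathcal E|\le2^{5m}$. Put $\Delta=2^{-11m}$ and draw $t$ uniformly from $[0,1]^{\mathcal Y}$. For distinct $q,q'\in\mathcal E$, the difference $\mathbb E_qt-\mathbb E_{q'}t$ has density at most $m$. Some pair of these means is therefore within $\Delta$ with probability at most $m2^{-m}<1$. Fix $t$ for which no pair is.

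Choose smooth functions $g(\cdot,y):\mathbb R\to[0,1]$ that equal $\mathbf 1\{q(y)=0\}$ within distance $\Delta/4$ of $\mathbb E_qt$, for each $q\in\mathcal E$. Set
$$V(u,y)=(u_1-t_y,\ u_2-g(u_1,y)).$$
Every distribution has exactly one root, and it is regular. So $d=2$ and $N=1$.

Suppose $\tau\le2^{-13m}$. The root $u$ of $\tilde p$ then has $u_1$ within $\Delta/4$ of the unweighted sample mean of $t$. Hence $g(u_1,\cdot)$ is the indicator of the unobserved labels, and $u_2=0$. Every $q$ with root $u$ is supported on the sample, so $H^2(p,q)\ge1/2$.

Constant error is thus possible with $\log(1/\tau)=O(m)$. The same argument applies with $\tau=0$, so Theorem 3 is false without the perturbation.
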